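# Online Convex Matrix Factorization at the Offline Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex matrix factorization (cvxMF) makes a learned basis interpretable by expressing each basis vector as a convex combination of data samples. In the online version introduced in [1], each basis vector is explained by $N$ stored samples, and a discarded sample is lost for good. An offline method may instead search all $\binom tN$ subsets of $t$ samples. We show that this advantage is worth at most a polylogarithmic factor. For every convex support, every density bounded above and below, and every $N$, a one-pass algorithm with constant memory matches the excess error of the best offline basis up to such a factor, provided the global optimum is nondegenerate. The algorithm knows neither the distribution nor its support. We also compute the optimal rate, which is $t^{-2N/(m+N)}$ on a facet of a polytope in $\mathbb R^m$. The result relies on the cvxMF loss pushing the basis against the boundary of the support, and it fails for interior basis vectors such as centroids. There the offline exponent is $2N/(m-N+1)$, while the optimal constant-memory exponent is $2\left(\frac1m+\dots+\frac1{m-N+1}\right)$ until it reaches the parametric value $1$. Closing this gap requires nearly linear memory.

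## 1 Introduction

Matrix factorization represents a dataset through a few basis vectors. Convex MF [3] and archetypal analysis [4] require these vectors to be convex combinations of samples, so that each can be explained by actual observations. Online MF [2, 5] handles large datasets by forgetting samples once they are processed. The two requirements conflict, since a forgotten sample cannot explain anything.

Agarwal, Peng and Milenkovic [1] reconciled them by giving each basis vector a representative set of constant size, updated by greedy replacement. Their guarantees are convergence to a stationary point and a bound $O(t^{-2/(m+2)})$ on a surrogate gap. This bound does not involve the size of the representative sets, and there is no lower bound or theoretical comparison with offline cvxMF. Two basic questions remain. *How much accuracy does an additional representative buy? How much is lost by choosing representatives online?*

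We answer both up to logarithmic factors, for convex supports and nondegenerate optima. Theorem 1 shows that essentially nothing is lost online, with no regularity assumption on the boundary of the support. Theorem 2 gives the optimal exponent as a function of $N$. Theorem 3 shows that the loss is polynomial for interior basis vectors. The main step is an inequality for convex bodies, (8) below. It implies that near the boundary a combination of samples with comparable weights is no easier to find than one with rapidly decreasing weights. Combinations of the second kind can be collected one sample at a time.

Several other lines of work are related. Our storage model is that of Blum et al. [7], who approximate the whole convex hull of a stream. Osting et al. [6] prove the rate $O((\log t/t)^{1/m})$ for batch archetypal analysis on convex supports. Hayakawa et al. [10] relate membership in a random convex hull to Tukey depth. Neither [6] nor [10] restricts memory or sparsity. Finding the $N$ points whose hull is nearest to a target is the sparse convex regression problem [8], for which Cardinal and Ooms [9] give a worst-case approximation algorithm with running time $\tilde O(t^{N-1})$. Among our tools, the sets $L(w)$ below extend Macbeath regions, whose use for random polytopes goes back to Bárány and Larman [11]. Our stagewise cancellation of residuals resembles matching pursuit [14].

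Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the theorems and the lemmas behind them, and Section 5 discusses examples. The Supplement contains the proofs.

## 2 Notation and Problem Formulation

We write $B$ for the Euclidean unit ball, $|Y|$ for volume and $[u,v]$ for a segment. Sums of sets are Minkowski sums. A convex body is a compact convex set with nonempty interior, and it is symmetric if $Y=-Y$. Matrices carry the Frobenius norm.

The samples $x_1,x_2,\dots\in\mathbb R^m$ are i.i.d. with law $P$ and support $\mathcal C$. A bound on their norm is known, and we scale so that $\mathcal C\subset B$. For a dictionary $D=(d_1,\dots,d_k)\in\mathcal C^k$ and a known loss $\ell$, invariant under permutations of the columns, set
$$g(D)=\mathbb E\,\ell(X,D),\qquad \Delta(D)=g(D)-\min_{\mathcal C^k}g .$$
The cvxMF loss of [1], with its optional quadratic term, is
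$$\ell(x,D)=\min_{\alpha\in\mathbb R^k}\ \tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1+\tfrac\kappa2\|\alpha\|^2,\qquad \lambda>0,\ \kappa\ge0. \tag{1}$$

A set of samples *represents* $D$ if each $d_i$ is a convex combination of at most $N$ of them. An *online method with memory $M$* keeps sets $\mathcal S_s\subset\mathcal S_{s-1}\cup\{x_s\}$ of at most $M$ samples, starting from $\mathcal S_0=\emptyset$, and outputs a dictionary represented by $\mathcal S_t$. Its decisions may depend on the past and on independent randomness. Our benchmark is
$$\Delta_t^{\rm off}=\min\{\Delta(D): D\text{ is represented by }\{x_1,\dots,x_t\}\}.$$
This is the excess error of an exhaustive search that stores all the data and knows $g$. For $N\ge m+1$ it is the optimum over the entire convex hull of the data, by Carathéodory's theorem.

The instance $(P,\ell,m,k,N)$ is fixed and $t$ is large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the instance. For convex sets containing $0$, $Y\preceq Y'$ means $Y\subset CY'$, and $Y\approx Y'$ means that this holds in both directions. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log t$.

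## 3 Online Algorithm

The algorithm has an integer parameter $n$. Put $\delta=n^{-5}$, and call $\lceil n\log^4n\rceil$ fresh samples a *block*. Blocks are streamed, not stored.

Since $\mathcal C$ is unknown, we need subroutines for sets of the form
$$Y=\{y\in Q:\ \phi_1(y),\dots,\phi_l(y)\in\mathcal C\}, \tag{2}$$
where the compact convex set $Q$ and the affine maps $\phi_i$ are known:

- $\mathrm{Find}(Y)$ returns a point of $Y$.
- $\mathrm{Max}(Y,u)$ returns a point $y\in Y$ with $\langle u,y\rangle$ large.
- $\mathrm{Box}(Y)$ returns a large parallelepiped $o+E\subset Y$, with $E$ symmetric.

They are constructed in Supplement A. Each may report failure, in which case the current attempt is skipped. The initialization uses them to locate the global optimum, without yet representing it.

**Algorithm 1 (Initialization).**

1. Let every column of $\hat D$ be the first sample.
2. For $s=1,\frac12,\frac14,\dots$, while $s\ge n^{-1/2}$:
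   - Enumerate the cubes $Q$ of a grid of side $s$ that meet the ball of radius $s\log n$ around $\hat D$.
   - For each cube, estimate $\nabla g$ at $\mathrm{Find}(Q\cap\mathcal C^k)$ by a block average $\hat G$. Form the candidate $D=\mathrm{Max}(Q\cap\mathcal C^k,-\hat G)$. Its score is a block average of $\ell(x,D)-\ell(x,\hat D)$.
   - Replace $\hat D$ by the candidate of least score, if that score is negative.
3. Return $\hat D$ and a block average $\hat G$ of $\nabla_D\ell(x,\hat D)$.

The next procedure collects at most $N$ samples whose hull meets a given set $Q$. Put $C_0=2m(4m)^m$, $\theta=1/(8C_0)$ and $\beta=1/(4N^2)$. The integer $\rho=\rho(m,N)$ is fixed in Supplement B.

**Algorithm 2 (Selection of representatives for $Q$).**

1. Compute $z+E_0=\mathrm{Box}(\mathcal C\cap Q)$ and move the origin to $z$. Write $K=\mathcal C-z$ and $L(w)=wK\cap(-K)$. The set $L(w)$ has the form (2).
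2. For every $J\le N$ and all powers of two $1=w_1\ge\dots\ge w_J\ge n^{-2}$:
   - Compute $o_j+E_j=\theta^j\,\mathrm{Box}(L(w_j))$ for $1\le j\le J$, and reset $o_1=0$.
   - For $j\ge2$, divide $o_j+\frac12E_j$ into $\rho^m$ cells by cutting each edge into $\rho$ equal parts.
   - For every choice of cells $U_2,\dots,U_J$, set $u_1=0$ and $U_{J+1}=\{0\}$, and try Step 3.
3. For $j=1,\dots,J$, scan one block for a sample $x$ satisfying
$$w_jx=u_j-u_{j+1}+\sum_{i=2}^j\beta_{ji}u_i+e_j\quad\text{for some }u_{j+1}\in U_{j+1},\ |\beta_{ji}|\le\beta,\ e_j\in\beta E_0. \tag{3}$$
Store the first such sample and fix one solution of (3). If all $J$ stages succeed, return the stored samples.

Stage $j$ is asked to supply the vector $u_j$, and it passes its shortfall $u_{j+1}$ to the next, lighter sample. The terms $\beta_{ji}u_i$ are errors that can be absorbed by reweighting earlier samples. Thus each stored sample relaxes the next test in one more direction.

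**Algorithm 3 (Online cvxMF).**

1. Run Algorithm 1 to obtain the columns $\hat d_i$ and $\hat G_i$.
2. For each $i\le k$ and each power of two $\tau\in[1/n,1]$, run Algorithm 2 on the ball
$$Q_{i,\tau}=\{d:\ \langle\hat G_i,d-\hat d_i\rangle+\|d-\hat d_i\|^2\le\tau\}.$$
3. For each $i$, keep the samples from the smallest successful $\tau$. Output as $d_i$ a point of their hull that lies in $Q_{i,\tau}$.

Every loop over blocks has polylogarithmic length, and the nesting depth is bounded. Hence the algorithm reads at most $n\log^bn$ samples, for some $b=b(m,k,N)$. Given $t$, we run it with $n=\lfloor t/\log^bt\rfloor$ and call the output $D_t$. Attempts are made one after another, so the numbers of stored samples and of real registers depend only on $m,k,N$.

## 4 Convergence Analysis

We use three assumptions.

**(A.1) The support $\mathcal C$ is a convex body, on which $P$ has a density bounded above and away from zero.** The skewness assumption of [1] likewise requires mass throughout the convex hull of the data. Separate clusters are discussed in Section 5.

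**(A.2) The loss is smooth.** Each $\ell(x,\cdot)$ is continuously differentiable, with gradient bounded on $\mathcal C\times\mathcal C^k$, and $\nabla g$ is Lipschitz on $\mathcal C^k$. This holds for (1) when $\kappa>0$, because the minimizer $\alpha$ is then unique, bounded and Lipschitz in $D$.

**(A.3) The optimum is nondegenerate.** There are a minimizer $D^\star$ and $\mu>0$ such that $\Delta(D)\ge\mu\min_\sigma\|D-D^\star_\sigma\|^2$ on $\mathcal C^k$, where $\sigma$ permutes the columns. Unlike the strict convexity assumed in [1], this is a condition on $g$ itself. It allows $g$ to be nonconvex and to have other local minima.

Let $G_i$ be the $i$-th column of $\nabla g(D^\star)$. Call $d_i^\star$ *active* if $G_i\ne0$. An active basis vector lies on the boundary of $\mathcal C$.

### 4.1 Main Results

All three theorems assume (A.1)–(A.3). Their bounds hold with probability $1-O(1/\log t)$.

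**Theorem 1.** *For the cvxMF loss (1), every basis vector is active. For any loss whose basis vectors are all active, and for every $N\ge1$,*
$$\Delta(D_t)\le(\log t)^{b+5}\,\Delta_t^{\rm off}.$$

To state explicit rates, put $h(x)=\langle G_i,x-d_i^\star\rangle$ and $F=\mathcal C\cap\{h=0\}$. An active $d_i^\star$ has *type $(q,a)$* if

- the face $F$ has dimension $q$ and contains $d_i^\star$ in its relative interior;
- $\operatorname{dist}(x,\operatorname{aff}F)^2\lesssim h(x)$ on $\mathcal C$;
- $|\mathcal C\cap\{h\le s\}|\asymp s^a$ for $0<s\le1$.

Necessarily $a\ge1$. A face of a polytope has $a=m-q$. A smooth boundary point of positive curvature has type $(0,\frac{m+1}2)$. Define $\gamma(q,a)=1/a$ for $N>q$, and otherwise
$$\gamma(q,a)=\frac1a\cdot\frac{2\Pi-2}{2\Pi-1},\qquad \Pi=\prod_{j=1}^N\Big(1+\frac a{q-j+1}\Big).$$

**Theorem 2.** *Suppose each $d_i^\star$ has a type $(q_i,a_i)$, and let $\gamma=\min_i\gamma(q_i,a_i)$. Then $\Delta(D_t)$ and $\Delta_t^{\rm off}$ are both $\tilde\Theta(t^{-\gamma})$.*

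For interior basis vectors the two rates differ. For $N\le m$ let
$$H=\sum_{j=1}^N\frac1{m-j+1},\qquad H'=\frac N{m-N+1},$$
so that $H<H'$ when $N\ge2$.

**Theorem 3.** *Suppose all $d_i^\star$ lie in the interior of $\mathcal C$, and $N\le m$.*

1. *$\Delta(D_t)=\tilde O(t^{-2H}+t^{-1})$.*
2. *Every online method with memory $M\le t$, even one that knows $P$, has excess error $\tilde\Omega\big(t^{-2H}M^{-2(H'-H)}\big)$.*
3. *$\Delta_t^{\rm off}=\tilde\Theta(t^{-2H'})$.*

The proofs begin by separating the basis vectors. Let
$$f_i(d)=\langle G_i,d-d_i^\star\rangle+\|d-d_i^\star\|^2,\qquad T_i(\varepsilon)=\{d\in\mathcal C:f_i(d)\le\varepsilon\}.$$
By optimality, the linear term is nonnegative on $\mathcal C$. By (A.2), the sum of the linear terms differs from $\Delta(D)$ by $O(\|D-D^\star\|^2)$. Together with (A.3), this gives
$$\Delta(D)\asymp\min_\sigma\sum_if_i(d_{\sigma(i)}). \tag{4}$$

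An *$\varepsilon$-target* for $d_i^\star$ is a convex body $T$ with $T_i(\varepsilon)\subset T\subset T_i(C_1\varepsilon)$. The constant $C_1$ is fixed in Supplement C, and $\varepsilon$ is always below a small constant. Every target contains $d_i^\star+c\varepsilon(\mathcal C-d_i^\star)$, so its inradius is $\gtrsim\varepsilon$. If $d_i^\star$ is active, the target also lies within distance $O(\varepsilon)$ of a supporting hyperplane of $\mathcal C$. We write $\psi_t(T)$ for the probability that the hull of some set of at most $N$ out of $t$ samples meets $T$.

We next define one quantity that controls both the online and the offline problem. Let $T\subset\mathcal C$ be a convex body of inradius $r$. A *frame* is a point $z$ and a symmetric convex body $E_0$ with $z+E_0\subset T\subset z+C_0E_0$. Given a frame, put $K=\mathcal C-z$ and
$$L(w)=wK\cap(-K),\quad S(w)=L(w)-L(w),\quad \Lambda(w)=E_0+S(w),\quad \nu(w)=w^{-m}|L(w)|.$$
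Let $W$ consist of $0$ and the powers of two in $[r,1]$. A *profile* is a sequence $1=w_1\ge\dots\ge w_J\ge w_{J+1}$ in $W$, with $1\le J\le N$ and $w_J>0$. It is *complete* if $w_{J+1}=0$. For $0\le j\le J$ set
$$V_j=\max_{v_i\in S(w_i)}\Big|\Lambda(w_{j+1})+\sum_{i=2}^j[-v_i,v_i]\Big|,$$
and define
$$p_j=\nu(w_j)\frac{V_j}{V_{j-1}},\qquad p(T)=\inf_{\text{frames}}\ \max_{\text{complete profiles}}\ \min_{1\le j\le J}p_j. \tag{5}$$

Lemmas 4 and 5 show that about $1/p(T)$ samples suffice online. Lemma 6 shows that near the boundary about this many are necessary even offline. Lemma 7 converts a loss in sample size into a loss in error, and Lemma 8 evaluates $p(T)$. "With high probability" means with probability at least $1-e^{-c\log^2n}$.

**Lemma 4.** *The hull of any samples returned by Algorithm 2 meets $T=\mathcal C\cap Q$. If $T$ has inradius at least $n^{-2}$ and $p(T)\ge(\log n)/n$, the algorithm succeeds with high probability.*

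**Lemma 5.** *Suppose $\varepsilon\ge1/n$, and every $\varepsilon$-target $T$ of every basis vector has $p(T)\ge(\log n)/n$. Then with high probability the output of Algorithm 3 has excess error $O(\varepsilon)$.*

**Lemma 6.** *Suppose $T$ has inradius $r\le\frac12$ and lies within distance $O(r)$ of a supporting hyperplane of $\mathcal C$. Then*
$$p(T)\gtrsim\frac{\psi_t(T)}{t\log(1/r)}.$$

**Lemma 7.** *Let $d_i^\star$ be active. There are constants $c,C$ such that, whenever $C\le R\le c/\varepsilon$,*
$$\psi_{\lceil Ct/R\rceil}\big(T_i(CR\varepsilon)\big)\ge\psi_t\big(T_i(\varepsilon)\big)-e^{-t/R}.$$

**Lemma 8.** *Let $T$ be an $\varepsilon$-target for $d_i^\star$. If $d_i^\star$ has type $(q,a)$, then $p(T)\asymp\varepsilon^{1/\gamma(q,a)}$. If $d_i^\star$ is interior and $N\le m$, then $p(T)\gtrsim\varepsilon^{1/(2H)}$.*

## 5 Examples and Scope

**Facets and centroids.** On a facet, $\Pi=m/(m-N)$ for $N<m$. The optimal rate is therefore $t^{-2N/(m+N)}$ for all $N\le m$. The simplest interior example is the mean, with $k=1$ and $\ell(x,d)=\|x-d\|^2$. With constant memory, error $\tilde O(1/t)$ is attainable exactly when $H\ge\frac12$, that is, from $N=(1-e^{-1/2})m+O(1)$ onward. The offline benchmark reaches it once $N\ge(m+1)/3$. For $m=10$ the exponents are as follows.

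| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Facet, online and offline | 0.182 | 0.333 | 0.462 | 0.571 |
| Interior, constant memory | 0.200 | 0.422 | 0.672 | 0.958 |
| Interior, offline benchmark | 0.200 | 0.444 | 0.750 | 1.143 |

**Every face dimension occurs for the loss (1).** Take $k=1$, $\lambda<\frac12$, $\kappa\le1$ and $q<m$. Before rescaling, let $P$ be uniform on $[1,2]^{m-q}\times[-s,s]^q$ with $s$ small. Denote its mean by $\bar x$ and its covariance by $\Sigma$. For $d=\tau\bar x/\|\bar x\|+v$ with $v\perp\bar x$,
$$2g(d)=\mathbb E\|X\|^2-\frac{(\tau\|\bar x\|-\lambda)^2+\tau^2/12+v^\top\Sigma v}{\tau^2+\kappa+\|v\|^2}.$$
At $v=0$ the fraction exceeds $\frac12$ and has positive derivative in $\tau\ge1$. Also $v^\top\Sigma v\le\|v\|^2/12$. Hence (A.1)–(A.3) hold, and the optimum is the center of the face $\{2\}^{m-q}\times[-s,s]^q$, with type $(q,m-q)$.

**Labelled clusters.** In the restricted model of [1], $d_i$ and its representatives must lie in a convex cluster $\mathcal C^{(i)}$. Suppose labels are observed, as in the guarantees for that model in [1]. Suppose also that the density is bounded above and below on each cluster, and that (A.2)–(A.3) hold on $\prod_i\mathcal C^{(i)}$ without permutations. Then all three theorems hold with the same proofs. For the $i$-th basis vector, replace $\mathcal C$ by $\mathcal C^{(i)}$ and accept only samples with label $i$.

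**Limitations.** As in [1], the dimension is constant. The exponent $b$ and the hidden constants grow with $m,k,N$, and we make no claim of practical efficiency. Degenerate optima and unlabelled nonconvex supports are not covered.

## Supplement

We use the following standard facts about convex bodies in $\mathbb R^m$.

- **(F1)** Every convex body $Y$ satisfies $z+E\subset Y\subset z+mE$ for some point $z$ and symmetric ellipsoid $E$ [15]. If $Y$ is symmetric, one can take $z=0$. In particular, frames exist.
- **(F2)** $|Y|\le|Y-Y|\le\binom{2m}m|Y|$ [16].
- **(F3)** For symmetric $Y,Y'$, $\ |Y||Y'|\le|Y\cap Y'|\,|Y+Y'|\le4^m|Y||Y'|$ [16].
- **(F4)** The volume $|Y+[-sv,sv]|$ is affine in $s\ge0$. Hence it is at most $s|Y+[-v,v]|$ for $s\ge1$.

For every frame and $0<w\le w'\le1$, the definitions give
$$(r/C_0)B\subset E_0\subset K\cap(-K),\qquad L(w)\subset L(w')\subset\frac{w'}wL(w),\qquad \nu(w)\ge\nu(w'). \tag{6}$$

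### A. The subroutines

Define the set of deep points
$$\mathcal C^\circ=\{y:\ \mathbb P(\langle u,X-y\rangle\ge\delta)\ge1/n\text{ for every unit vector }u\}.$$
For $Y$ as in (2), let $Y^\circ$ be the same set with $\mathcal C^\circ$ in place of $\mathcal C$. Given $u$, the maximizer $x$ of $\langle u,\cdot\rangle$ over a block satisfies, with high probability, $\langle u,x-y\rangle\ge\delta\|u\|$ for all $y\in\mathcal C^\circ$. Only polylogarithmically many blocks are used, so we work on the event that this always holds.

**Find.** *Any returned point lies in $Y$, and Find succeeds if $Y^\circ\neq\emptyset$.*

We use nested bisection, in the spirit of [13]. Shrink $Q$ so that $\phi_i(Q)\subset B$ for all $i$, and put $\phi=(\phi_1,\dots,\phi_l)$. The convex set $\mathcal W=\mathcal C^l-\phi(Q)\subset\mathbb R^{lm}$ lies in the ball of radius $R_0=2\sqrt l$. We store each element of $\mathcal W$ with a decomposition $x-\phi(y)$, so producing $0$ yields a point $y\in Y$.

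Suppose $Y^\circ\ne\emptyset$, and identify $\mathbb R^j$ with the first $j$ coordinates. A *level-$j$ oracle* maps each unit vector $u\in\mathbb R^j$ to some $v\in\mathcal W\cap\mathbb R^j$ with $\langle u,v\rangle\ge\delta_j:=2^{j-lm}\delta$. At level $lm$, take the block maximizers for the $l$ components of $u$, and subtract a minimizer of $\langle u,\cdot\rangle$ over $\phi(Q)$.

To build level $j$, query level $j+1$ in the direction $(u,s)$. The answer satisfies
$$\langle(u,0),v\rangle+sv_{j+1}\ge\delta_{j+1}\sqrt{1+s^2}.$$
At $s=\pm R_0/\delta_{j+1}$, the coordinate $v_{j+1}$ therefore has the sign of $s$. Bisection finds parameters $s_-,s_+$ at distance at most $\delta_{j+1}/(2R_0)$ whose answers satisfy $v^-_{j+1}\le0\le v^+_{j+1}$. Both answers have $\langle(u,s_-),v^\pm\rangle\ge\delta_j$. Their convex combination with vanishing coordinate $j+1$ is the required answer.

Finally, the level-1 answers to $u=\pm1$ have $0$ as a convex combination. If any asserted inequality is violated, Find reports failure. It uses $O(\log^{lm}n)$ blocks and $O(1)$ vectors per level.

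**Max.** For a unit vector $u$, bisect on $s$ and apply Find to $Y\cap\{\langle u,\cdot\rangle\ge s\}$. If $Y^\circ\ne\emptyset$, this gives $y\in Y$ with $\langle u,y\rangle\ge\sup_{Y^\circ}\langle u,\cdot\rangle-\delta$. Other nonzero $u$ are normalized first, and for $u=0$ we call Find.

**Box.** *Let $Y\subset\mathbb R^m$ have inradius at least $4\delta$, and let $Y^\circ$ contain a translate of $\frac12Y$. Then Box returns $o+E\subset Y\subset o+C_0E$. The first inclusion holds whenever Box returns.*

We follow the construction of Betke and Henk [12]. For $i=1,\dots,m$, choose a unit vector $u_i$ orthogonal to $v_1,\dots,v_{i-1}$. Compute $y_i^\pm=\mathrm{Max}(Y,\pm u_i)$ and put $v_i=y_i^+-y_i^-$. Return $o+E=\frac1m\sum_i[y_i^-,y_i^+]\subset Y$.

Under the hypotheses, $\langle u_i,v_i\rangle$ is at least a quarter of the width of $Y$ in direction $u_i$. The matrix $(\langle u_i,v_j\rangle)$ is triangular, so
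$$|Y|\le\frac{4^m\prod_i\langle u_i,v_i\rangle}{|\det(u_1,\dots,u_m)|}=4^m|\det(v_1,\dots,v_m)|=(4m)^m|E|.$$
Choose affine coordinates in which $o+E=[-1,1]^m$. A point of $Y$ with a coordinate equal to $s$ spans, with a central section of the cube, a pyramid of volume $2^{m-1}|s|/m$. Hence $|s|\le C_0$.

**Depth of frames.** If $p(T)\ge(\log n)/n$, then every frame of $T$ satisfies
$$z+\tfrac12K\subset\mathcal C^\circ. \tag{7}$$
Indeed, $V_1\le V_0$ gives $|L(1)|\ge p(T)$. Let $y\in z+\frac12K$, so that $y+\frac12L(1)\subset\mathcal C$. Given a unit vector $u$, let $v$ maximize $\langle u,\cdot\rangle$ over the symmetric body $L(1)\subset2B$. Then $\langle u,v\rangle\gtrsim|L(1)|$. The set $y+\frac14v+\frac18L(1)$ lies in $\mathcal C$ and in the halfspace $\{\langle u,\cdot-y\rangle\ge\delta\}$. Its probability is $\gtrsim(\log n)/n$, which proves (7) for large $n$.

### B. Proof of Lemma 4

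**Correctness.** Let $x_1,\dots,x_J$ be the returned samples, with origin $z$. Define $\omega_J=1$ and
$$\omega_{i-1}=\omega_i+\sum_{j\ge i}\beta_{ji}\omega_j\qquad(i=J,\dots,2).$$
By induction all $\omega_i$ lie in $[\frac12,\frac32]$, since each step changes the value by at most $2N\beta$. Multiply (3) by $\omega_j$ and sum over $j$. The coefficient of every $u_i$ vanishes, leaving
$$\sum_j\omega_jw_jx_j=\sum_j\omega_je_j\in\tfrac12E_0.$$
The total weight is at least $\omega_1\ge\frac12$. Normalizing gives a convex combination in $E_0\subset T-z$.

**The boxes.** Apply (7) to the frame from (F1). It shows that $T^\circ$ contains a translate of $\frac12T$, so Step 1 produces a frame. For this frame, fix a complete profile with all $p_j\ge p(T)$. The algorithm tries this profile unless it has already succeeded.

By (7) for the new frame, $L(w_j)^\circ\supset\frac12L(w_j)$. By (6), $L(w_j)\supset w_jE_0\supset cn^{-4}B$. The guarantee for Box therefore gives
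$$o_j+E_j\subset L(w_j),\qquad S(w_j)\subset2C_0\theta^{-j}E_j,\qquad o_{j+1}+E_{j+1}\subset\theta^{j+1}S(w_j)\subset\tfrac14E_j.$$
Resetting $o_1=0$ preserves the first inclusion, because $L(1)$ is symmetric.

**The cells.** We claim that, for large enough $\rho(m,N)$, some choice of cells satisfies
$$\Big|\Lambda(w_{j+1})+\sum_{i=2}^j[-u_i,u_i]\Big|\gtrsim V_j\quad\text{for all }1\le j\le J\text{ and all }u_i\in U_i.$$
All constants in the proof of this claim depend only on $m$ and $N$. By (F1), $\Lambda(w_{j+1})\approx\Sigma_j^{1/2}B$ for a positive definite matrix $\Sigma_j$. Comparing support functions shows that the square of the displayed volume is comparable to $\det(\Sigma_j+\sum_{i=2}^j u_iu_i^\top)$. Let $\Psi_j$ be this determinant divided by $V_j^2$. It is a polynomial of degree at most $2m$.

Choose affine coordinates in which $\prod_{i\ge2}(o_i+\frac12E_i)$ is the unit cube. Then $\prod_{i\ge2}S(w_i)$ lies between this cube and a cube of bounded size. All norms on polynomials of bounded degree are equivalent, so $\Psi_j$ has supremum $\asymp1$ on the unit cube and is $O(1)$-Lipschitz there. A product of nonzero polynomials is nonzero, so by compactness $\sup\prod_j\Psi_j\gtrsim1$. At a maximizer of the product, every $\Psi_j\gtrsim1$. For large $\rho$ this persists on the cell containing the maximizer, which proves the claim.

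**Acceptance probabilities.** Use these cells, and condition on the first $j-1$ stages. The right-hand sides allowed in (3) form a set $y_0+A$, where $A$ is symmetric and
$$A\approx\Lambda(w_{j+1})+\sum_{i=2}^j[-u_i,u_i].$$
The point $y_0$ is $u_j$ minus the center of $U_{j+1}$, so $y_0\in o_j+\frac34E_j$. Hence $y_0+\frac14E_j\subset L(w_j)\subset w_jK$. By (A.1), (F2) and (F3), a fresh sample is accepted with probability
$$\gtrsim w_j^{-m}\big|A\cap\tfrac14E_j\big|\gtrsim\nu(w_j)\frac{|A|}{|A+E_j|}.$$
The claim gives $|A|\gtrsim V_j$. Also $A+E_j\preceq\Lambda(w_j)+\sum_{i=2}^{j-1}[-u_i,u_i]$, so $|A+E_j|\lesssim V_{j-1}$. The acceptance probability is thus $\gtrsim p_j\ge(\log n)/n$, and one block suffices with high probability. ∎

### C. Proof of Lemma 5

Let the $i$-th column of $D^\circ$ be the center of a frame of $T_i(\varepsilon)$. By (7) its columns are deep, and by (4) $\Delta(D^\circ)\lesssim\varepsilon$.

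In round $s$ of Algorithm 1, the loss differences are bounded by $O(s\log n)$. By Hoeffding's inequality, with high probability every gradient estimate has error at most $n^{-1/2}\le s$, and every score has error at most $sn^{-1/2}\le s^2$.

We show by induction that $\Delta(\hat D)\le C_2s^2$ after each round with $s\ge\sqrt\varepsilon$. Before such a round we have $\Delta(\hat D)\le4C_2s^2$. For the first round this holds if $C_2$ is large. By (A.3), a column permutation of $D^\circ$ is within $O(s)$ of $\hat D$. For large $n$ it lies in one of the enumerated cubes.

On that cube, $g$ differs from its estimated linearization by a constant plus $O(s^2)$. The guarantee for Max shows that the candidate from this cube has $g(D)\le g(D^\circ)+O(s^2)$. Selecting by score loses at most $2s^2$ more. So after the round $\Delta(\hat D)\le C(\varepsilon+s^2)$, with $C$ independent of $C_2$. This closes the induction.

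Each later round increases $g$ by at most $s^2$, and these increases sum to $O(\varepsilon)$. Thus finally $\Delta(\hat D)\lesssim\varepsilon$. After relabelling, (4) and (A.2) give $f_i(\hat d_i)\lesssim\varepsilon$ and $\|\hat G_i-G_i\|^2\lesssim\varepsilon$.

Let $\hat f_i$ be the function defining $Q_{i,\tau}$. Expanding, for $d\in\mathcal C$,
$$|\hat f_i(d)-f_i(d)|\le C\sqrt\varepsilon\,\|d-d_i^\star\|+C\varepsilon\le\tfrac12f_i(d)+C_3\varepsilon,$$
where $C_3$ does not depend on $C_1$. Fix $C_1=6C_3+8$. Take a power of two $\tau$ between $(C_3+2)\varepsilon$ and twice this value. Then $\mathcal C\cap Q_{i,\tau}$ is an $\varepsilon$-target, and by Lemma 4 Algorithm 2 succeeds on it with high probability. The output $d_i$ comes from this or a smaller value of $\tau$, so $f_i(d_i)\le C_1\varepsilon$. Now apply (4). ∎

### D. Proof of Lemma 6

Fix a frame and put the origin at $z$. Write $\eta=\psi_t(T)$ and $p=c_0\eta/(t\log(1/r))$, with $c_0$ a small constant. We construct a complete profile with all $p_j\ge p$.

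**Step 1: the boundary inequality.** We claim that
$$w'\nu(w')\lesssim w\,\nu(w)\qquad\text{for }r\le w\le w'\le1. \tag{8}$$
Note that $\nu(w)$ is the volume of $K_w=K\cap(-K/w)$. By hypothesis, some unit vector $u$ has $\langle u,x\rangle\ge-Cr$ on $K$. So $K_{w'}$ has width $O(r/w')$ in direction $u$, and one of its sections orthogonal to $u$ has $(m-1)$-dimensional volume $\gtrsim\nu(w')w'/r$.

The body $K_w$ contains this section. By (6), $crK\subset-K$, so $K_w$ also contains $c(r/w)K$. Its width in direction $u$ is therefore $\gtrsim r/w$. Taking cones over the section gives $\nu(w)\gtrsim(\nu(w')w'/r)(r/w)$, which is (8). This is the only use of the supporting hyperplane.

**Step 2: a greedy profile.** Suppose a convex combination of $N$ samples lies in $T$, with zero weights allowed. Relabel the samples and rescale the weights so that
$$1=\omega_1\ge\dots\ge\omega_N\ge0,\qquad\sum_j\omega_jx_j\in NC_0E_0.$$
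Then $-\omega_jx_j\in CK$, and hence
$$\omega_jx_j\in CL(\omega_j). \tag{9}$$
In particular $x_1\in CL(1)$. So $\eta\lesssim t\nu(1)$, and $\nu(1)\ge p$ if $c_0$ is small.

Set $w_1^*=1$. Given $w_j^*>0$ with $j\le N$, let $w_{j+1}^*\le w_j^*$ be the smallest element of $W$ for which $p_j\ge p$. Such an element exists, because the choice $w_{j+1}=w_j^*$ gives $V_j\ge V_{j-1}$ and so $p_j\ge\nu(1)$. If this process reaches $0$, we are done. Assume for contradiction that $w_{N+1}^*>0$.

By (6), replacing a positive $w\in W$ by its predecessor in $W$ changes $\Lambda(w)$ by at most a constant dilation. This includes the predecessor $0$, since $S(w)\preceq E_0$ for $w<2r$. By minimality, the greedy profile therefore has $p_j\lesssim p$ for all $j\le N$.

**Step 3: every successful tuple undercuts the greedy profile.** For a tuple as in Step 2, round each $\omega_j$ down to $w_j\in W$, and put $w_{N+1}=0$. Let $J$ be the first index with $w_{J+1}<w_{J+1}^*$. Then
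$$w_j\ge w_j^*\ \text{ for }j\le J,\qquad w_{J+1}<w_{J+1}^*. \tag{10}$$
Put $y_j=w_jx_j$ and $A_j=\Lambda(w_{j+1})+\sum_{i<j}[-y_i,y_i]$, so that $A_0=\Lambda(1)$. By (6) and (9), $\omega_ix_i\in C\Lambda(w_{j+1})$ for all $i>j$, including those with $w_i=0$. Solving the relation $\sum_i\omega_ix_i\in NC_0E_0$ for its $j$-th term gives
$$y_j\in C\big(S(w_j)\cap A_j\big)\qquad(1\le j\le J). \tag{11}$$

**Step 4: the probability of (11).** Fix a profile satisfying (10). Let $\mathcal E$ be the event that $J$ independent samples satisfy (11). The set $A_j$ depends only on $x_1,\dots,x_{j-1}$, and $S(w_j)+A_j\supset A_{j-1}$. By (A.1), (F2) and (F3), the conditional probability of the $j$-th condition is $\lesssim\nu(w_j)|A_j|/|A_{j-1}|$. Integrating out $x_J,\dots,x_1$ in this order,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{|A_0|}{|A_J|}\Big]=\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j\le J}\frac{|A_{j-1}|}{|A_j|}\Big]\lesssim\prod_{j\le J}\nu(w_j).$$
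On $\mathcal E$, each $y_j$ with $j<J$ is a combination, with bounded coefficients, of a point of $E_0$, a point $v_{j+1}\in S(w_{j+1})$, and $y_1,\dots,y_{j-1}$. By induction, $A_J\preceq\Lambda(w_{J+1})+\sum_{i=2}^J[-v_i,v_i]$. Hence $|A_J|\lesssim V_J$, and
$$\mathbb P(\mathcal E)\lesssim\frac{V_J}{V_0}\prod_{j\le J}\nu(w_j)=\prod_{j\le J}p_j. \tag{12}$$

**Step 5: comparison.** Replace $w_j$ by $w_j^*$ for $2\le j\le J$, keeping $w_{J+1}$. By (6) and (F4), $V_J$ decreases by a factor of at most $\prod_j(w_j/w_j^*)$. By (8), $\prod_j\nu(w_j)$ is multiplied by at least a constant times the same factor. So (12) also holds with the $p_j$ of the profile $(w_1^*,\dots,w_J^*,w_{J+1})$.

For this profile, $p_j\lesssim p$ when $j<J$ by Step 2, and $p_J<p$ by minimality of $w_{J+1}^*$. Thus $\mathbb P(\mathcal E)\le(Cp)^J$. A union bound over profiles and ordered tuples of samples gives
$$\eta\le\sum_{J=1}^N\big(Ctp\log(1/r)\big)^J=\sum_{J=1}^N(Cc_0\eta)^J,$$
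with $C$ independent of $c_0$. For small $c_0$ this is a contradiction. ∎

### E. Proofs of Lemma 7 and Theorem 1

**Proof of Lemma 7.** Put the origin at $d_i^\star$. Rescale $h=\langle G_i,\cdot\rangle$ so that its maximum on $\mathcal C$ is $1$, attained at $e$. The linear map
$$\Phi(x)=\tfrac12x+Rh(x)e$$
sends $U=\mathcal C\cap\{h\le1/(2R)\}$ into $\mathcal C$ and has determinant $2^{-m}(1+2R)$. By (A.1), the image of $P|_U$ is dominated by $\vartheta P$, where $\vartheta=C'/R\le1$ and we may take $C'\ge3$.

For each sample $x\in U$, emit $\Phi(x)$. For each other sample, emit with the appropriate probability an independent point from the normalized remainder $\vartheta P-\Phi_\#(P|_U)$. The emitted points form an i.i.d. sample from $P$ of size $\mathrm{Bin}(t,\vartheta)$. This size is at most $2\vartheta t$, except with probability $e^{-t/R}$.

Suppose $d\in T_i(\varepsilon)$ is a convex combination of at most $N$ original samples. Since $h(d)\lesssim\varepsilon$, those outside $U$ carry total weight $O(R\varepsilon)\le\frac12$. Removing them and renormalizing gives $d'$ with $h(d')\lesssim\varepsilon$ and $\|d'\|\lesssim\sqrt\varepsilon+R\varepsilon$. Then $\Phi(d')$ is a convex combination of at most $N$ emitted points, and $f_i(\Phi(d'))\lesssim R\varepsilon+R^2\varepsilon^2\lesssim R\varepsilon$. ∎

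**Proof of Theorem 1.** For the loss (1), $\nabla_D\ell=(D\alpha-x)\alpha^\top$ at a minimizer $\alpha$. Optimality under rescaling of $\alpha_i$ gives
$$\langle G_i,d_i^\star\rangle=-\mathbb E\big[\lambda|\alpha_i|+\kappa\alpha_i^2\big].$$
If $G_i=0$, then $\alpha_i=0$ almost surely. Replacing $d_i^\star$ by any point of $\mathcal C$ would then give another minimizer, contradicting (A.3). So every basis vector is active.

Let $\Xi$ be the least $\varepsilon$ for which $x_1,\dots,x_t$ represent a dictionary in $\prod_iT_i(\varepsilon)$. By (4), $\Delta_t^{\rm off}\asymp\Xi$. Put $\eta=1/\log t$, and choose $\varepsilon_t$ with
$$\mathbb P(\Xi<\varepsilon_t)\le\eta\le\mathbb P(\Xi\le\varepsilon_t).$$
Since $|T_i(\varepsilon)|\gtrsim\varepsilon^m$, we have $\varepsilon_t\lesssim t^{-1/m}$. Reaching $T_i(\varepsilon)$ requires a sample in a slab of width $O(\varepsilon)$, so $\varepsilon_t\gtrsim\eta/t$.

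Apply Lemma 7 at level $\varepsilon_t$ with $R=\log^{b+4}t$, and put $\varepsilon=CR\varepsilon_t\ge1/n$. Every $\varepsilon$-target $T$ has $\psi_{\lceil Ct/R\rceil}(T)\ge\eta/2$. Lemma 6 gives
$$p(T)\gtrsim\frac{\eta R}{t\log t}\gtrsim\frac{\log^2t}n.$$
By Lemma 5, $\Delta(D_t)\lesssim R\varepsilon_t$ with high probability. Except with probability $\eta$, we also have $\varepsilon_t\le\Xi\lesssim\Delta_t^{\rm off}$. One more factor of $\log t$ absorbs the constant. ∎

### F. Proofs of Lemma 8 and Theorem 2

**Proof of Lemma 8.** First let $d_i^\star=0$ have type $(q,a)$. Let $B^q$ be the unit ball of $\operatorname{span}F$, and let $\pi$ be the projection onto its orthogonal complement. Put
$$\mathcal C_s=\mathcal C\cap\{h\le s\},\qquad Z=\pi(\mathcal C_\varepsilon-\mathcal C_\varepsilon),\qquad\bar w=\max(w,\sqrt\varepsilon).$$
By convexity, $\mathcal C_{s\varepsilon}\subset s\,\mathcal C_\varepsilon$ for $s\ge1$.

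Since $cB^q\subset F$, mixing $x\in\mathcal C_\varepsilon$ with a suitable point of $F$ shows that $c\pi x\in\mathcal C$. Also $\|\pi x\|^2\lesssim\varepsilon$. Thus $T$ contains $c\pi\mathcal C_\varepsilon$ and $c\sqrt\varepsilon B^q$. Conversely, $T\subset\mathcal C_{C_1\varepsilon}\cap\sqrt{C_1\varepsilon}B$. Every frame therefore has
$$E_0\approx T-T\approx\sqrt\varepsilon B^q+Z.$$
Because $0\in T$, we have $z/C_0\in E_0$, so $(1+1/C_0)z\in\mathcal C$. Mixing this point with $F$ gives $cB^q\subset K$. Consequently
$$\mathcal C_\varepsilon-\mathcal C_\varepsilon\preceq B^q+Z\preceq K\cap(-K). \tag{13}$$

Let $y=w(x-z)\in L(w)$, with $x\in\mathcal C$. Then $z-y\in\mathcal C$ and $h(z)\le C_1\varepsilon$. From $h(x)\ge0$ we get $z-y\in\mathcal C_{2C_1\varepsilon}$, so $\pi y\in CZ$. From $h(z-y)\ge0$ we get $x\in\mathcal C_{2C_1\varepsilon/w}$. In the other direction, (13) gives $cw(\mathcal C_{\varepsilon/w}-z)\subset L(w)$. Since $r\asymp\varepsilon$, it follows that for $r\le w\le1$,
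$$wB^q\preceq S(w)\preceq wB^q+Z,\qquad\Lambda(w)\approx\bar wB^q+Z,\qquad\nu(w)\asymp(\varepsilon/w)^a.$$
The estimate for $\Lambda$ also holds at $w=0$.

For $1\le j\le q+1$, we obtain $V_j/V_0\asymp\bar w_2\cdots\bar w_j\,\bar w_{j+1}^{\,q-j+1}$. The upper bound follows from (F4), and the lower bound from choosing orthogonal $v_i\in cw_iB^q$. Hence
$$p_j\asymp\Big(\frac\varepsilon{w_j}\Big)^a\Big(\frac{\bar w_{j+1}}{\bar w_j}\Big)^{q-j+1}. \tag{14}$$

Every profile has $p_1\lesssim\varepsilon^a$. If $N>q$, the profile $(1,\dots,1,0)$ with $J=q+1$ has all $p_j\asymp\varepsilon^a$, which settles this case.

Now let $N\le q$. Take a complete profile with $\min_jp_j=p$, and put $\Gamma_j=\varepsilon p^{-1/a}/\bar w_j$, so that $\Gamma_1\gtrsim1$. Let $I$ be the first index with $w_{I+1}\le\sqrt\varepsilon$. For $j\le I$, (14) gives
$$\Gamma_{j+1}\lesssim\Gamma_j^{1+a/(q-j+1)}. \tag{15}$$
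Therefore $\Gamma_1/\sqrt\varepsilon=\Gamma_{I+1}\lesssim\Gamma_1^\Pi$. This yields $\Gamma_1\gtrsim\varepsilon^{-1/(2\Pi-2)}$ and $p=(\varepsilon/\Gamma_1)^a\lesssim\varepsilon^{1/\gamma(q,a)}$. To attain the bound, start from $\Gamma_1=\varepsilon^{-1/(2\Pi-2)}$ and take equality in (15). Then round $w_j=\Gamma_1/\Gamma_j$ to a power of two for $j\le N$, and put $w_{N+1}=0$.

Finally, let $d_i^\star$ be interior. Then $G_i=0$, $E_0\approx\sqrt\varepsilon B$ and $L(w)\approx wB$. So (14) holds with $q=m$ and $a=0$. Put $p=\varepsilon^{1/(2H)}$. Choose $w_{j+1}\asymp p^{1/(m-j+1)}w_j$ for $j<N$, and $w_{N+1}=0$. Since $\bar w_{N+1}=p^H$, all $p_j\asymp p$. ∎

**Proof of Theorem 2.** Lemmas 5 and 8, with $\varepsilon=(\log^2n/n)^\gamma$, give $\Delta_t^{\rm off}\le\Delta(D_t)=\tilde O(t^{-\gamma})$. For the lower bound, take an index $i$ attaining $\gamma$, and $\varepsilon=(t\log^2t)^{-\gamma}$. Lemmas 6 and 8 give
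$$\psi_t(T_i(\varepsilon))\lesssim t\,\varepsilon^{1/\gamma}\log t=1/\log t.$$
By (4), $\Delta_t^{\rm off}\gtrsim\varepsilon$ with probability $1-O(1/\log t)$. ∎

### G. Proof of Theorem 3

**Part 1.** Apply Lemmas 5 and 8 with $\varepsilon=\max\{(\log^2n/n)^{2H},1/n\}$.

**Part 2.** Put the origin at $d_1^\star$. By (A.3), it suffices to bound $\|d\|$ from below for every convex combination $d$ of at most $N$ members of $\mathcal S_t$. We treat exactly $N$ members. For fewer members the same argument gives a stronger bound, since $H$ and $H'$ increase with $N$ and $M\le t$.

List the members as $y_1,\dots,y_N$, with arrival times $s_1<\dots<s_N$. Put $\xi_j=\operatorname{dist}(y_j,\operatorname{span}(y_1,\dots,y_{j-1}))$. Some member has weight at least $1/N$. Replacing it by $d$ in the wedge product, and using $\|y_j\|\le2$, gives
$$\prod_j\xi_j=\|y_1\wedge\dots\wedge y_N\|\le N2^{N-1}\|d\|. \tag{16}$$

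Let $\Omega_i=\prod_{j\ge i}\xi_j^{m-j+1}$. The points $y_1,\dots,y_{i-1}$ belong to $\mathcal S_{s_i-1}$. So $\Omega_i$ is determined by the times $s_i,\dots,s_N$ and by $i-1$ positions in $\mathcal S_{s_i-1}$. There are at most $n_i=M^{i-1}t^{N-i+1}$ such choices.

Fix one choice. The samples $x_{s_i},\dots,x_{s_N}$ are independent of one another and of $\mathcal S_{s_i-1}$. By (A.1), conditionally on the earlier points, $\mathbb P(\xi_j^{m-j+1}\le u)\lesssim u$. With $\zeta=1-1/\log t$, successive integration gives $\mathbb E\,\Omega_i^{-\zeta}\lesssim\log^Nt$. By Markov's inequality,
$$\mathbb P\big(\Omega_i\le n_i^{-1}\log^{-N-1}t\big)\lesssim\frac1{n_i\log t}.$$
A union bound shows that, with probability $1-O(1/\log t)$, all tuples in $\mathcal S_t$ satisfy $\Omega_i\ge n_i^{-1}\log^{-N-1}t$ for all $i$.

Define $c_i>0$ by $c_1+\dots+c_j=1/(m-j+1)$. Then $\prod_j\xi_j=\prod_i\Omega_i^{c_i}$, and
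$$\sum_ic_i(N-i+1)=H,\qquad\sum_ic_i(i-1)=H'-H.$$
By (16), $\|d\|=\tilde\Omega(t^{-H}M^{-(H'-H)})$. Squaring proves Part 2.

**Part 3.** The lower bound is Part 2 with $M=t$. For the upper bound, put the origin at $d_i^\star$ and define $s$ by $s^{m-N+1}=t^{-N}\log t$. Call $(y_1,\dots,y_N)$ *good* if $\|\sum_j\omega_jy_j\|\le s$ for some $\omega_j\in[\frac12,1]$. The hull of a good tuple is within $2s$ of the origin.

Given all points but one, a random tuple is good with probability $O(s^{m-N+1})$, since the remaining point must be within $2s$ of the span of the others. Conversely, with probability $\gtrsim1$ the points $y_1,\dots,y_{N-1}$ are close to fixed short orthogonal vectors. In that case $sB-\sum_{j<N}[\frac12y_j,y_j]$ lies in $\mathcal C$ and has volume $\gtrsim s^{m-N+1}$. So a random tuple is good with probability $\asymp s^{m-N+1}$.

Split the samples into $N$ groups of size $\lfloor t/N\rfloor$. Let $\mathcal N$ count the good tuples whose $j$-th point comes from the $j$-th group. Then $\mathbb E\mathcal N\asymp\log t$. There are $O(t^{2N-1})$ pairs of distinct tuples that share a sample, and by the conditional bound both are good with probability $O(s^{2(m-N+1)})$. Hence
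$$\operatorname{Var}\mathcal N\lesssim\mathbb E\mathcal N+(\mathbb E\mathcal N)^2/t,$$
and Chebyshev's inequality gives $\mathbb P(\mathcal N=0)=O(1/\log t)$. Applying this to each $i$ and using (4) yields $\Delta_t^{\rm off}\lesssim s^2=\tilde O(t^{-2H'})$. ∎

## References

[1] A. Agarwal, J. Peng, O. Milenkovic. Online convex matrix factorization with representative regions. arXiv:1904.02580, 2019.

[2] J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR* 11, 2010.

[3] C. Ding, T. Li, M. I. Jordan. Convex and semi-nonnegative matrix factorizations. *IEEE TPAMI* 32, 2010.

[4] A. Cutler, L. Breiman. Archetypal analysis. *Technometrics* 36, 1994.

[5] H. Lyu, D. Needell, L. Balzano. Online matrix factorization for Markovian data and applications to network dictionary learning. *JMLR* 21, 2020.

[6] B. Osting, D. Wang, Y. Xu, D. Zosso. Consistency of archetypal analysis. arXiv:2010.08148, 2020.

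[7] A. Blum, V. Braverman, A. Kumar, H. Lang, L. F. Yang. Approximate convex hull of data streams. *ICALP*, 2018.

[8] S. Har-Peled, P. Indyk, S. Mahabadi. Approximate sparse linear regression. *ICALP*, 2018.

[9] J. Cardinal, A. Ooms. Sparse regression via range counting. arXiv:1908.00351, 2019.

[10] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

[11] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[12] U. Betke, M. Henk. Approximating the volume of convex bodies. *Discrete Comput. Geom.* 10, 1993.

[13] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM* 31, 1984.

[14] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41, 1993.

[15] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

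[16] C. A. Rogers, G. C. Shephard. The difference body of a convex body, *Arch. Math.* 8, 1957; Convex bodies associated with a given convex body, *J. London Math. Soc.* 33, 1958.
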